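# A critical branch length for phylogenetic information in rearranged genomes

Claude

*Autonomous unpublished manuscript*

## Abstract

With aligned sequences, an outgroup on a branch of length $L$ can be placed beside an interior edge of length $l_0$ using on the order of $e^{bL}/l_0^2$ sites, for a constant $b$. We show that this law fails when genomes are also rearranged and homologous sites are not identified. Let sites evolve independently under a stationary reversible rate matrix $Q$, and let random double-cut-and-join operations break each adjacency at a fixed rate $\beta>0$. Define $L_*$ by $\operatorname{tr}e^{2L_*Q}=e^{2\beta L_*}$. Any fixed binary tree whose leaves lie within distance $L_*$ of one another can be estimated consistently from one genome per leaf. If $L>L_*$ and $l_0$ is small, no method can place the outgroup reliably, whatever the genome length and the number of ingroup taxa. We also study a model in which a fixed ingroup is aligned and the outgroup sequence is randomly broken and shuffled. There the required sequence length, as $l_0\to0$, is $l_0^{-2/(2-p)+o(1)}$ if $p<2$ and infinite if $p>2$, where $p>1$ is an explicit increasing function of $L$.

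## 1. Background

How long must sequences be before they reveal the tree on which they evolved? Fischer and Steel (2009) considered a quartet with an interior edge of length $l_0$ and four pendant edges of length $L$, and obtained a requirement of the form $e^{bL}/l_0^2$. Martyn and Steel (2012) showed that a single long edge, leading to an outgroup, gives a requirement of the same form. This law has two reassuring features. It is finite for every $L$, and the long edge merely multiplies the cost of the short one.

These results assume an alignment, which is hardest to obtain across a long branch. Insertions and deletions of single sites do not destroy consistency: unaligned sequences still determine the tree at all finite edge lengths (Daskalakis and Roch, 2013; see also Ganesh and Zhang, 2019). The impossibility results of Fan, Legried and Roch (2020, 2022) concern summaries of such data, namely sequence lengths and word counts. Genomes also change by rearrangement. Models of this process usually assume that corresponding markers are already identified, and distances can then be estimated even after parsimony breaks down (Berestycki and Durrett, 2006; Lin and Moret, 2008).

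In this paper, we combine rearrangement with substitution and let the method see only the sequences. Both features of the law are then lost.

First, we let double-cut-and-join (DCJ) operations act on every edge, at a fixed rate per adjacency. There is an explicit critical length $L_*$ (Theorem 3.1). Fixed binary trees of diameter at most $L_*$ can be estimated consistently. An outgroup on an edge longer than $L_*$ cannot be placed beside a sufficiently short interior edge, however long the genomes are. This differs from the phase transition for aligned sequences (Mossel, 2004; Daskalakis, Mossel and Roch, 2011a), which separates logarithmic from polynomial requirements as the number of taxa grows. The present obstruction already occurs with four taxa.

Second, we describe how the requirement diverges, in a random breakage model with an aligned ingroup (Theorem 4.1). The long edge changes the *exponent* of $1/l_0$. This exponent exceeds 2 for every $L>0$, and it tends to infinity at a finite value of $L$.

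Several earlier ideas enter the proofs. Breaking every adjacency gives the broken sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao, Wu and Xu, 2025), and we borrow its singular value expansion. Our estimators adapt word-match statistics (Lippert, Huang and Waterman, 2002) and the use of a matching context to compare a site left out of the match (Yi and Jin, 2013; Leimeister, Sohrabi-Jahromi and Morgenstern, 2017). The equation for $p$ is of the type that governs local alignment scores (Karlin and Altschul, 1990). Locating a threshold by matching local counts with a second moment bound follows Mossel, Neeman and Sly (2015).

## 2. Preliminaries

Let $Q$ be an irreducible reversible rate matrix on a finite state space $G$, with $|G|\ge2$ and stationary distribution $\pi$. Choose real eigenfunctions $\phi_0=1,\phi_1,\dots,\phi_{|G|-1}$, orthonormal in $L^2(\pi)$, with eigenvalues $-\omega_c$, where $0=\omega_0<\omega_1\le\omega_2\le\cdots$. There are $k\ge2$ sites, whose states evolve independently under $Q$ at stationarity. An edge length is the time for which the process runs.

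The *ingroup* is a binary tree with positive edge lengths and an interior vertex $u$. For $j=1,2,3$, form $T_j$ by attaching an outgroup edge of length $L>0$ to the $j$th edge at $u$, at distance $l_0$ from $u$. Attaching it at $u$ itself gives $T^*$. Constants denoted by $C$ may change from line to line, but never depend on $k$ or $l_0$.

### 2.1. Two models of rearrangement

Fix a rate $\beta>0$. In both models, rearrangement is independent of substitution.

**The DCJ model** (based on the operation of Yancopoulos, Attie and Friedberg, 2005). Each site has two ends. A perfect matching $M$ of the $2k$ ends, whose pairs are called *adjacencies*, strings the sites into circular chromosomes. A site read backwards shows the complement of its state. Here complementation is an involution of $G$ that preserves $Q$, possibly the identity. We choose each $\phi_c$ to be even or odd under it.

Along every edge, operations occur at total rate $\beta k/2$. An operation selects two distinct adjacencies uniformly and rejoins their four ends in one of the two other ways, with equal probability. Thus each adjacency is broken at rate $\beta$. The matching at the root is uniform, so the process is stationary and reversible.

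At each leaf we observe only the collection of circular sequences. Formally, the observed *genome* is the orbit of the matching and states under the group $\mathcal B_k$ that permutes and flips sites. A flip exchanges the two ends of a site and complements its state.

**The random breakage model** (in the spirit of Nadeau and Taylor, 1984). The ingroup sequences are observed as an alignment. The outgroup sequence is cut at each of its $k-1$ adjacencies independently with probability $1-a$, where $a=e^{-\beta L}$. The resulting *pieces* are concatenated in a uniformly random order, without reversal. The cuts are not observed.

### 2.2. Variational distance bounds on required sequence length

Fix $\epsilon\in(0,\frac12)$. Let $k^*(l_0)$ be the least $k$ for which some method identifies each of $T_1,T_2,T_3$ with probability at least $1-\epsilon$. Put $k^*(l_0)=\infty$ if there is no such $k$.

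Write $\|\mu\|$ for the sum of the absolute masses of a signed measure. Let $d(T,T')=\frac12\|\mathbb P_T-\mathbb P_{T'}\|$, where $\mathbb P_T$ is the law of all the data. Considering the event that the method returns $T_1$ shows that a successful method requires

$$d(T_1,T_2)\ge1-2\epsilon. \tag{1}$$

## 3. A critical branch length

Let $L_*$ be the unique positive solution of

$$\operatorname{tr}e^{2L_*Q}=e^{2\beta L_*}. \tag{2}$$

It exists because the left side decreases from $|G|$ to 1. For the Jukes–Cantor model, in units of substitutions per site, the equation reads $1+3e^{-8L_*/3}=e^{2\beta L_*}$. This gives $L_*\approx2.4$ for $\beta=10^{-3}$, and $L_*\approx4.7$ for $\beta=10^{-6}$.

**Theorem 3.1.** *Consider the DCJ model.*

*(a) There is a method, depending only on $Q$, the complementation and $\beta$, with the following property. For every fixed binary tree with positive edge lengths and all leaf-to-leaf distances at most $L_*$, it returns the correct topology with probability tending to 1 as $k\to\infty$.*

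*(b) Let $L>L_*$. Form $T$ and $T'$ from any ingroup tree by attaching an edge of length $L$ at points $v$ and $v'$ that are a distance $l$ apart. Then*

$$d(T,T')\le C\sqrt l\qquad\text{for every }k,$$

*where $C$ depends only on $Q$, $\beta$ and $L$. In particular, $k^*(l_0)=\infty$ whenever $l_0<(1-2\epsilon)^2/(2C^2)$.*

The value $L_*$ in (b) cannot be lowered. If $L<L_*$, then (a) applies to every ingroup of diameter at most $L_*-L$.

*Proof of (a):* We estimate the distance $t$ between two leaves, whose matchings we denote by $M$ and $M'$.

Fix $n\ge3$. A *pattern* is a sequence of eigenfunction indices $w=(c_0,\dots,c_j)$ with $1\le j\le n$ and $c_0,c_j\ne0$. Put $\gamma_w=\beta j+\sum_i\omega_{c_i}$. Discard the palindromes, and let $\mathcal W_n$ contain one pattern from each remaining pair of mutual reversals.

A genome can be read from any site in either direction. If a reading shows the states $\chi_0,\chi_1,\dots$, it contributes one term to

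$$F_w=(2k)^{-1/2}\sum_{\text{readings}}\ \prod_{i=0}^j\phi_{c_i}(\chi_i).$$

Let $F_w$ and $F'_w$ be the values at the two leaves. We claim that the pairs $(F_w,F'_w)$, $w\in\mathcal W_n$, converge jointly in distribution to independent pairs of standard normal variables with correlations $e^{-\gamma_wt}$.

Each adjacency is broken at rate $\beta$. Two given adjacencies are broken together at rate $O(1/k)$, and a given absent adjacency is created at rate $O(1/k)$. First and second moments therefore give $|M\cap M'|/k\to e^{-\beta t}$ in probability.

From a site, walk $n$ steps in each direction along each of $M$ and $M'$. The two walks that leave through the same end run together while their adjacencies agree. Call the site *regular* if the four walks have no other intersections or self-intersections.

The law of $(M,M')$ is invariant under all permutations of the ends. We may therefore condition on $(M,M')$ and pair the ends into sites uniformly at random. Start at a random end, and reveal this pairing as the walks proceed. With probability $1-O(1/k)$, each newly revealed partner is at distance at least 3, in the graph $M\cup M'$, from all ends met so far. The starting site is then regular. Hence the expected number of irregular sites is $O(1)$.

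Each revealed partner also lies on a shared adjacency with conditional probability $|M\cap M'|/k+O(1/k)$. Applying this to one and to two starting points shows that the fraction of readings whose first $j$ adjacencies are all shared tends to $e^{-\beta tj}$ in probability.

Now condition on all the rearrangements. Terms that involve irregular sites contribute $o(1)$, in probability, to the means and covariances. The other terms have mean zero. A term of $F_w$ and a term of $F'_{w'}$ are correlated only if they put the same nonzero indices on the same sites. By regularity, they must then cover the same stretch of shared adjacencies. The choice of $\mathcal W_n$ forces the same direction of reading and $w=w'$. The covariance of the two products is then $\exp(-t\sum_i\omega_{c_i})$.

Thus $\operatorname{Cov}(F_w,F'_{w'})\to e^{-\gamma_wt}\mathbf 1_{w=w'}$. The case $t=0$ gives the covariances within one genome. The products are bounded and have a dependency graph of bounded degree, so the central limit theorem for such sums (Janson, 1988) proves the claim.

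Define

$$A_n=\sum_{w\in\mathcal W_n}e^{-2L_*\gamma_w},\qquad S=\frac1{A_n}\sum_{w\in\mathcal W_n}e^{-L_*\gamma_w}F_wF'_w.$$

Let $\tau>1$ be the common value in (2). For each $j$, the sum of $e^{-2L_*\gamma_w}$ over all patterns with $j+1$ entries is

$$\tau^{-j}(\tau-1)^2\tau^{j-1}=(\tau-1)^2/\tau.$$

Palindromes contribute at most $\tau^{1-j/2}$ to this sum. Hence $A_n\to\infty$.

The limit law of $S$ has variance at most $2/A_n$ and mean

$$h_n(t)=A_n^{-1}\sum_{w\in\mathcal W_n} e^{-(L_*+t)\gamma_w}.$$

This function is decreasing, with $-h_n'\ge\beta$ on $[0,L_*]$. Let $\hat t\in[0,L_*]$ minimize $|h_n(\hat t)-S|$. Then $|\hat t-\min(t,L_*)|\le|S-h_n(t)|/\beta$.

The argument applies equally along any convergent sequence of distances. Compactness and Chebyshev's inequality therefore give

$$\limsup_{k\to\infty}\ \sup_{t\le n}\ \mathbb P\left(|\hat t-\min(t,L_*)|\ge A_n^{-1/4}\right)\le2\beta^{-2}A_n^{-1/2}. \tag{3}$$

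If $n$ grows slowly enough with $k$, then $\hat t\to\min(t,L_*)$ in probability for every $t$. The four-point condition now recovers the tree. $\square$

*Proof of (b):* We may assume that $l\le1$. We reveal the genomes throughout the ingroup tree, whose joint law is the same under $T$ and $T'$. We also reveal the number $N$ of operations on the long edge. Let $d_N$ be the resulting variational distance given $N$, so that $d(T,T')\le\mathbb E\,d_N$.

The genomes $\Gamma_v$ and $\Gamma_{v'}$ agree unless some event occurs between $v$ and $v'$. So $d_N\le Ckl$, which settles bounded $k$. Fix $L'\in(L_*,L)$. The event $N<\beta L'k/2$ has probability exponentially small in $k$, and so contributes at most $Cl$. From now on, $k$ is large and $N\ge\beta L'k/2$.

*Reduction to a spectral sum.* A single DCJ step and the substitution generator are self-adjoint. They commute with each other and with $\mathcal B_k$. The $\mathcal B_k$-invariant functions therefore have an orthonormal basis of joint eigenfunctions $f_i$, with respective eigenvalues $\rho_i$ and $-\Omega_i$. In continuous time, $f_i$ decays at rate

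$$\gamma_i=\tfrac12\beta k(1-\rho_i)+\Omega_i.$$

Given $\Gamma_v$ and $N$, the outgroup genome under $T$ has density $\sum_i\rho_i^Ne^{-L\Omega_i}f_i(\Gamma_v)f_i$ with respect to the stationary law. Moreover,

$$\mathbb E\,(f_i(\Gamma_v)-f_i(\Gamma_{v'}))^2=2(1-e^{-\gamma_il})\le2\gamma_il.$$

The Cauchy–Schwarz inequality gives

$$4d_N^2\le2l\sum_i\gamma_i\,\rho_i^{2N}e^{-2L\Omega_i}. \tag{4}$$

We must bound this sum independently of $k$.

*The eigenvalues.* We use the following result of Diaconis and Holmes (2002). The functions on perfect matchings of $2k$ points decompose as $\bigoplus_\lambda S^{2\lambda}$, over partitions $\lambda$ of $k$. Here $S^{2\lambda}$ is the irreducible representation of the symmetric group with row lengths $2\lambda_1,2\lambda_2,\dots$. One step acts on it as the scalar

$$\rho_\lambda=\frac{\sum_j\lambda_j(\lambda_j-j)}{k(k-1)}=\frac{\sum_j\lambda_j(\lambda_j-1)-\frac12\sum_j\lambda'_j(\lambda'_j-1)}{k(k-1)},$$

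where the $\lambda'_j$ are the column lengths of $\lambda$.

Put $r=k-\lambda_1$. Since $\sum_j(j-1)\lambda_j\le r^2$, the formula gives

$$\rho_\lambda\ge1-\frac{2r}{k-1},\qquad-\frac12\sum_j\Big(\frac{\lambda'_j}k\Big)^2\le\rho_\lambda\le\sum_j\Big(\frac{\lambda_j}k\Big)^2. \tag{5}$$

Choose each $f_i$ in one of the spaces $S^{2\lambda}\otimes L^2(\pi)^{\otimes k}$. Let $D_\lambda$ be the sum of $e^{-2L'\Omega_i}$ over the $f_i$ in that space. Equivalently, $D_\lambda$ is the trace of $I\otimes(e^{2L'Q})^{\otimes k}$ on its $\mathcal B_k$-invariant vectors.

By (5), $\gamma_i\le2\beta r+\Omega_i$. Also $(1+\Omega)e^{-2L\Omega}\le Ce^{-2L'\Omega}$ for $\Omega\ge0$. It therefore suffices to prove

$$\sum_\lambda(1+r)\,\rho_\lambda^{2N}D_\lambda\le C. \tag{6}$$

*Counting invariant functions.* For an integer $J\ge1$, let $\nu$ be the partition left after deleting the first $J$ rows and first $J$ columns of $\lambda$. Put $r'=|\nu|$. We claim that

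$$\sum_{\lambda:\,\lambda_1=k-r}D_\lambda\le Ce^{2\beta L_*r},\qquad D_\lambda\le C_J(k+1)^{9J^2}e^{2\beta L_*r'}. \tag{7}$$

Pieri's rules (Macdonald, 1995, Section I.5) say that inducing with a trivial factor adds a horizontal strip to a diagram, and that inducing with a sign factor adds a vertical strip. In particular, these operations can add a new first row and a new first column, respectively.

Let $U$ be the permutation representation on partial matchings with $r$ adjacencies. It is induced from the perfect matchings of $2r$ points and a trivial factor. It therefore contains the direct sum of the $S^{2\lambda}$ with $\lambda_1=k-r$.

A basis of $U\otimes L^2(\pi)^{\otimes k}$ is indexed by a partial matching together with a colour $c$ for each site, standing for $\phi_c$. The group $\mathcal B_k$ permutes this basis up to signs. Each orbit thus supplies at most one invariant vector, whose eigenvalue is the product of $e^{-2L'\omega_c}$ over the sites.

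An orbit is a multiset of coloured paths and cycles. Call an isolated site of colour 0 *trivial*. The nontrivial components determine the orbit. Put $x=e^{-2\beta L_*}$ and $\tau'=\operatorname{tr}e^{2L'Q}$, so that $x\tau'<1$. Give a component with $j$ adjacencies the weight $x^j\prod e^{-2L'\omega_c}$, where the product is over its sites.

Every nontrivial component has weight at most $\max(x,e^{-2L'\omega_1})<1$. The total weight of all the possible nontrivial components is at most

$$(\tau'-1)+\sum_{j\ge1}x^j\big(\tau'^{\,j+1}+\tau'^{\,j}\big)<\infty.$$

Hence the total weight of all multisets of them, namely $\prod(1-\text{weight})^{-1}$, is finite. Retaining the multisets with $r$ adjacencies and dividing by $x^r$ proves the first bound in (7).

For the second bound, observe that $2\lambda$ arises from $2\nu$ by adding $2J$ columns and then $J$ rows, some possibly empty. So $S^{2\lambda}$ lies in a representation induced from the perfect matchings of $2r'$ points and $3J$ trivial or sign factors. This representation has a basis, permuted up to signs, of partial matchings with $r'$ adjacencies whose unmatched ends carry labels from $\{1,\dots,3J\}$.

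Repeat the count. Labels multiply the number of paths by at most $9J^2$. There are now at most $9J^2$ kinds of trivial component, whose multiplicities can be chosen in at most $(k+1)^{9J^2}$ ways. This proves (7).

*Summation.* Choose $\eta\in(0,\frac14)$ with $(1-\eta)L'>L_*$. If $r\le\eta k$, then (5) gives

$$0\le\rho_\lambda\le(1-r/k)^2+(r/k)^2\le e^{-2(1-\eta)r/k}.$$

So $\rho_\lambda^{2N}\le e^{-2(1-\eta)\beta L'r}$. By the first bound in (7), these partitions contribute a bounded amount to (6).

If $r>\eta k$, then (5) gives $|\rho_\lambda|\le1-\eta$. In addition, the first $J$ rows contain at most $k-r'$ boxes, and every later row contains at most $k/J$. The same holds for columns, so

$$|\rho_\lambda|\le(1-r'/k)^2+1/J\le e^{-2r'/k+8/J}.$$

Since $2N\ge\beta L_*k+\beta(L'-L_*)k$, the second bound in (7) yields

$$\rho_\lambda^{2N}D_\lambda\le C_J(k+1)^{9J^2}e^{8\beta L_*k/J}(1-\eta)^{\beta(L'-L_*)k}.$$

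For a sufficiently large fixed $J$, this is exponentially small in $k$. There are only $e^{O(\sqrt k)}$ partitions of $k$, so (6) follows. The last assertion of the theorem follows from (1), with $l=2l_0$. $\square$

## 4. The required sequence length below the critical branch length

We now turn to the random breakage model. Let $X$ be a column of the ingroup alignment, and let $Y$ be the homologous outgroup state. The marginal laws of $X$ and $Y$ are the same under $T_1,T_2,T_3$ and $T^*$.

Let $P_0$ be the product of these marginals. We write $\mathbb E_0$ and $\|\cdot\|_s$ for expectation and the $L^s$ norm under $P_0$ or its powers. Let $g$ and $g_j$ be the densities of $(X,Y)$ with respect to $P_0$ under $T^*$ and $T_j$. They are positive and nonconstant, and $|g_j-g|\le Cl_0$. Define

$$p=\sup\{s\ge1:\ \|g\|_s\le e^{\beta L}\}\in(1,\infty]. \tag{8}$$

**Theorem 4.1.** *In the random breakage model, fix $Q,\beta,L,\epsilon$ and the ingroup tree, and let $l_0\to0$.*

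*(a) If $p<2$, then*

$$k^*(l_0)=l_0^{-2/(2-p)+o(1)}.$$

*This rate is attained by a method that runs in time polynomial in $k$ and is not told $\beta$ or any edge length.*

*(b) If $p=2$, then $k^*(l_0)$, which may be infinite, eventually exceeds every power of $1/l_0$.*

*(c) If $p>2$, then $k^*(l_0)=\infty$ for all sufficiently small $l_0$.*

To see how $p$ depends on the tree, let $\chi_u$ be the state at $u$. Then

$$g(x,y)=\sum_ce^{-\omega_cL}\,\mathbb E[\phi_c(\chi_u)\mid X=x]\,\phi_c(y).$$

Thus $p<2$ exactly when $L<L_c$, where

$$e^{2\beta L_c}=\sum_ce^{-2\omega_cL_c}\,\mathbb E\big[\mathbb E[\phi_c(\chi_u)\mid X]^2\big]. \tag{9}$$

Comparison with (2) shows that $L_c\le L_*$. The norm $\|g\|_s$ is jointly continuous, strictly increasing in $s$ and nonincreasing in $L$. So the exponent $2/(2-p)$ increases from 2 to infinity as $L$ goes from 0 to $L_c$.

Informally, about $k^{2-p}$ pieces are long and similar enough to stand out from chance matches. The main task is to show that the remaining pieces do not collectively carry much more information.

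### 4.1. The lower bound

We prove that, for each $s\in(1,2]$ with $s<p$,

$$d(T_1,T_2)\le Cl_0\,k^{1-s/2}\qquad\text{for all }k. \tag{10}$$

Together with (1), this gives (b), (c) and the lower bound in (a).

For $t\in[0,1]$, let $\mathbb P_t$ be the law of the data when each site has density $g^{(t)}=(1-t)g_1+tg_2$. We may assume that $l_0$ is small. Then, uniformly in $t$, we have $g^{(t)}\ge c_0>0$ and $a\|g^{(t)}\|_s\le\varrho<1$ for constants $c_0,\varrho$.

Condition on the numbers $n_m$ of pieces of each length $m$, and put $b=\sum_mn_m$. The data can now be generated as follows. Draw $b$ independent pieces of these lengths. Concatenate their ingroup parts in one uniformly random order, and their outgroup parts in an independent uniformly random order.

Let $D$ be a function of the contents of a piece of length $m$. Write $\mathcal S_mD$ for the signed measure on data obtained when one *special* piece of that length is given density $D$. The other, *ordinary*, pieces keep their laws. Write $D_X$ and $D_Y$ for the conditional expectations of $D$ under $\mathbb E_0$, given the ingroup part and the outgroup part respectively.

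**Lemma 4.2.** *For each $\eta>0$ there is a constant $C$ such that, with probability at least $1-C/k$, the piece lengths have the following property. For all $t$, all $m$ with $n_m\ge1$, and all $D$ with $\mathbb E_0D=0$,*

$$\|\mathcal S_mD\|\le Ce^{\eta m}\left(\frac{\|D\|_2}k+\frac{\|D_X\|_2+\|D_Y\|_2}{\sqrt k}\right).$$

*Proof:* We disguise the special piece as a run of short pieces.

Put $f_\ell=(1-a)a^{\ell-1}$. Choose $m_0$ large and $\delta>0$ small, so that the solution $z$ of

$$\sum_{\ell\le m_0}(1-2\delta)f_\ell z^\ell=1$$

satisfies $z<e^{\eta/2}$. Call lengths up to $m_0$ *short*.

We may assume that $k$ is large. By the bounded differences inequality and a union bound, the following hold with probability at least $1-C/k$: we have $b\ge(1-a)k/2$, every short $\ell$ has $n_\ell\ge(1-\delta)f_\ell b$, and no piece is longer than $\sqrt k$. Fix such lengths.

Give a composition $(\ell_1,\ell_2,\dots)$ of $m$ into short parts the weight $\prod_i(1-2\delta)f_{\ell_i}$. By the renewal theorem, the total weight is at least $z^{-m}/C$. So there is a multiset $\mathcal C$ of short lengths, with sum $m$, whose distinct orderings have total weight at least $z^{-m}/(C(m+1)^{m_0})$.

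Insert artificial cuts in the ingroup part of the special piece, according to a uniformly random ordering of $\mathcal C$. Do the same, independently, in its outgroup part. Reveal all cuts in both sequences, without saying which are artificial. Reveal also the identities of the long ordinary pieces. Revealing variables can only increase the norm of a signed measure.

The cuts divide each sequence into *blocks*. A *candidate* is a run of consecutive blocks whose multiset of lengths is $\mathcal C$. Let $N_X$ and $N_Y$ be the numbers of candidates in the two sequences.

In either sequence, the arrangement of blocks and the location of the special piece are jointly uniform over all pairs (arrangement, candidate). Given what has been revealed, the two locations are therefore independent uniform candidates. It also follows that $\mathbb E[1/N_X]\le1/\bar N$, where $\bar N$ is the mean number of candidates in a uniformly random arrangement of the blocks.

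In such an arrangement there are $b$ starting points for a candidate. Each successive block of the run has a given short length $\ell$ with conditional probability at least

$$(n_\ell-1-m)/(b+m)\ge(1-2\delta)f_\ell.$$

By the choice of $\mathcal C$, we obtain

$$\mathbb E[m/N_X]=\mathbb E[m/N_Y]\le Ce^{\eta m}/k. \tag{11}$$

The states in the long ordinary pieces contribute a probability measure as a common factor, which we discard. The remaining states $(x,y)$ have signed density

$$\frac1{N_XN_Y}\sum_{W,W'}D(x_W,y_{W'})\,R(x_{-W},y_{-W'}). \tag{12}$$

Here $W$ and $W'$ range over candidates, and $x_{-W}$ denotes the short blocks outside $W$. The function $R$ is the product of the block densities, averaged over all length-preserving bijections between the two collections of blocks.

Take a singular value decomposition of $(g^{(t)})^{\otimes\ell}$ for each short $\ell$. The constant functions have singular value 1. There are boundedly many other singular values, and each is at most $1-c_0$, because $g^{(t)}\ge c_0$. Multiplying out and averaging over bijections gives

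$$R=\sum_\alpha\nu_\alpha\,\Phi_\alpha\otimes\Psi_\alpha.$$

Here $\alpha$ ranges over multisets of nonconstant singular functions, and $0\le\nu_\alpha\le(1-c_0)^{|\alpha|}$. The function $\Phi_\alpha$ is the sum of the orthonormal products obtained by placing the members of $\alpha$ on distinct blocks of the appropriate lengths, scaled to have norm 1. The function $\Psi_\alpha$ is defined similarly. In particular,

$$\sum_\alpha(1+|\alpha|)\nu_\alpha\le C. \tag{13}$$

Define

$$A_\alpha f=\frac1{N_X}\sum_Wf(x_W)\Phi_\alpha(x_{-W}),$$

and define $A'_\alpha$ in the same way for the outgroup. These operators have norm at most 1, and (12) equals $\sum_\alpha\nu_\alpha(A_\alpha\otimes A'_\alpha)D$.

Suppose that $f$ has mean zero, and expand $\|A_\alpha f\|_2^2$ as a sum over pairs of candidates $W,V$. Each candidate overlaps at most $2m$ candidates, so overlapping pairs contribute at most $2m\|f\|_2^2/N_X$.

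For disjoint $W$ and $V$, condition on the states $x'$ outside both. The cross term becomes

$$\mathbb E_0\Big[\ \mathbb E_0[f(x_V)\Phi_\alpha(x_{-W})\mid x']\cdot\mathbb E_0[f(x_W)\Phi_\alpha(x_{-V})\mid x']\ \Big].$$

As $f$ has mean zero, the first factor involves only those products in $\Phi_\alpha$ that place a member of $\alpha$ in $V$. There are at least $k/C$ blocks of each short length, so these form a fraction at most $Cm|\alpha|/k$ of all the products. The squared norm of the first factor is therefore at most $Cm|\alpha|\,\|f\|_2^2/k$. The same holds for the second factor. Hence

$$\|A_\alpha f\|_2^2\le(1+|\alpha|)\,\varepsilon_X^2\|f\|_2^2,\qquad\varepsilon_X^2=\frac{2m}{N_X}+\frac{Cm}k,$$

and likewise for $A'_\alpha$.

Finally, write $D=D_X+D_Y+D_{XY}$. The last term has mean zero in each argument and norm at most $\|D\|_2$. By (13), the $L^2$ norm of (12), and hence its $L^1$ norm, is at most

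$$C\big(\varepsilon_X\varepsilon_Y\|D\|_2+\varepsilon_X\|D_X\|_2+\varepsilon_Y\|D_Y\|_2\big).$$

Averaging over the revealed variables and using (11) proves the lemma. $\square$

*Proof of (10):* On a piece of length $m$, put $\Lambda=(g^{(t)})^{\otimes m}$ and $H=\partial_t\log\Lambda$. Then $|H|\le h:=Cl_0m$. Given the piece lengths, the product rule gives

$$\partial_t\mathbb P_t=\sum_mn_m\,\mathcal S_m(\Lambda H). \tag{14}$$

This measure always has norm at most $Cl_0k$. So the lengths excluded by Lemma 4.2 contribute at most $Cl_0$ on average.

Let $\mathcal A=\{\Lambda>ka^{-m}\}$. Let $\zeta$ be the probability of $\mathcal A$ under the density $\Lambda$, and let $\mu$ be the mean of $H$ under that density given $\mathcal A^c$. Since $H$ has mean zero, $|\mu|(1-\zeta)\le h\zeta$. Also $|\mu|\le h$. Split $\Lambda H=D^++D^-$, where

$$D^+=\Lambda\,(H\mathbf 1_{\mathcal A}+\mu\mathbf 1_{\mathcal A^c}),\qquad D^-=\Lambda\,(H-\mu)\mathbf 1_{\mathcal A^c}.$$

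Both parts have $\mathbb E_0$-mean zero, and $\mathbb E_0[(D^+)^2/\Lambda]\le2h^2\zeta$. From $\mathbb E_0\Lambda^s\le(\varrho/a)^{sm}$ we get

$$ka^m\zeta\le k^{2-s}\varrho^{sm},\qquad a^{2m}\,\mathbb E_0[\Lambda^2\mathbf 1_{\mathcal A^c}]\le k^{2-s}\varrho^{sm}. \tag{15}$$

The measure $n_m\mathcal S_mD^+$ is obtained by weighting the law of all the pieces with a sum of $n_m$ independent centred copies of $D^+/\Lambda$, and then passing to the data. Its norm is therefore at most $h\sqrt{2n_m\zeta}$.

For $D^-$ we use Lemma 4.2. The marginals do not depend on $t$, so $D^-_X=-D^+_X$. Jensen's inequality then gives $\|D^-_X\|_2^2\le2h^2\zeta$, and similarly for $D^-_Y$. Moreover, $\|D^-\|_2^2\le4h^2\,\mathbb E_0[\Lambda^2\mathbf 1_{\mathcal A^c}]$.

Now average over the lengths, using $\mathbb E\,n_m\le ka^{m-1}$ and (15). The mean norm of (14) is at most

$$Cl_0+Cl_0\,k^{1-s/2}\sum_{m\ge1}m\,e^{\eta m}\varrho^{sm/2}.$$

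The series converges if $\eta$ is small enough. Integrating over $t$ proves (10). $\square$

### 4.2. A method that attains the bound

Suppose that $p<2$. Choose one ingroup leaf beyond each of the three edges at $u$, and call these leaves $1,2,3$. Put $\phi=\phi_1$, and let $X^j$ be the entry of the column $X$ at leaf $j$. Define

$$\theta_j=\mathbb E[\phi(X^j)\phi(Y)],\qquad\theta_{jj'}=\mathbb E[\phi(X^j)\phi(X^{j'})].$$

Each equals $e^{-\omega_1t}$, where $t$ is the distance between the leaves concerned. Under $T_j$, the $j$th of the products $\theta_1\theta_{23},\ \theta_2\theta_{13},\ \theta_3\theta_{12}$ exceeds the other two by the factor $e^{2\omega_1l_0}$.

The ingroup alignment estimates each $\theta_{jj'}$ with error of order $k^{-1/2}$. So it suffices to estimate the ratios $\theta_j/\theta_1$ with error $k^{-(2-p)/2+o(1)}$.

Let $X_1,\dots,X_k$ be the columns, and let $Z_1,\dots,Z_k$ be the observed outgroup sequence. A *type* $\mathcal E$ of length $m$ is the set of all sequences of $m$ pairs $(x,y)$ in which each pair occurs a prescribed number of times. For every type with $1\le m\le(\log k)^2$, put $q=P_0^{\otimes m}(\mathcal E)$ and

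$$S_j=\sum_{i,i'=1}^{k-m}\phi(X_i^j)\,\phi(Z_{i'})\,I_{ii'},$$

where $I_{ii'}$ indicates that $\big((X_{i+h},Z_{i'+h})\big)_{h=1}^m\in\mathcal E$.

Among the types with $S_1>0$, select one that maximizes

$$\min\{S_1,\ S_1^2/(k^2q)\}. \tag{16}$$

Use its values of $S_j/S_1$ as the estimates. In (16), the method calculates $q$ from the empirical marginals. With probability tending to 1, this changes every $q$ by a factor $1+o(1)$, which does not affect the argument below. There are only $(\log k)^{O(1)}$ types, so the running time is polynomial.

*Proof of the upper bound in Theorem 4.1(a):* In this proof, $g$ and $p$ refer to the true tree, so that $a\|g\|_p=1$. They converge to the values for $T^*$ as $l_0\to0$. All estimates are uniform for small $l_0$.

Let $\sigma(i)$ be the position of site $i$ in $Z$. Say that a piece *links* $(i,i')$ if it contains a site $h\in[i,i+m]$ with $\sigma(h)\in[i',i'+m]$. Let $U$ be the number of pairs linked by more than one piece.

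At most $(b-1)m^2$ pairs of sites lie within distance $m$ and in different pieces. Each remains within distance $m$ after shuffling with probability at most $2m/(b-1)$. It then accounts for at most $(m+1)^2$ pairs $(i,i')$. Hence $\mathbb E\,U\le Cm^5$.

*The mean.* Condition on the cuts and the shuffle. A term of $S_j$ with $i'=\sigma(i)$ has mean $\theta_j\mathbb E I_{ii'}$. Any other term has mean zero unless $\sigma(i)\in(i',i'+m]$ and $\sigma^{-1}(i')\in(i,i+m]$. In that case two sites have changed order, so two pieces link $(i,i')$. The conditional mean of $S_j$ is therefore $\theta_j\Xi+O(U)$, where

$$\Xi=\sum_{i:\ i,\,\sigma(i)\le k-m}\mathbb E\,I_{i,\sigma(i)}$$

does not depend on $j$.

*The variance.* Fix one term. It involves at most $2m+2$ sites. An unlinked term is uncorrelated with it unless both sites at which that term evaluates $\phi$ are among these, which leaves $O(m^2)$ possibilities. A linked term is uncorrelated with it unless they share a site, which leaves $O(m^4)$ possibilities. So the conditional variance is at most $Cm^4\sum_{i,i'}\mathbb E I_{ii'}$.

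For an unlinked pair, $\mathbb E I_{ii'}=q$. If the two words in $I_{ii'}$ share $n$ sites, their joint density is a product of $n$ copies of $g$ on disjoint pairs of variables. Hölder's inequality then gives

$$\mathbb E I_{ii'}\le q^{1-1/p}\|g\|_p^n=q^{1-1/p}a^{-n}.$$

A piece of length $\ell$ links at most $\ell(m+1)^2$ pairs. When it is the only link, $n\le\min(\ell,m)$. Since $\mathbb E\,n_\ell\le ka^{\ell-1}$, averaging over the cuts and the shuffle gives

$$\sum_{i,i'}\mathbb E I_{ii'}\le k^2q+Cm^4kq^{1-1/p}+Cm^5.$$

Furthermore, $kq^{1-1/p}=(k^2q)^{1-1/p}(k^{2-p})^{1/p}\le k^2q+k^{2-p}$. By the Markov and Chebyshev inequalities, with probability tending to 1,

$$|S_j-\theta_j\Xi|\le k^{o(1)}\sqrt{k^2q+k^{2-p}} \tag{17}$$

holds simultaneously for all types and all $j$.

*A good type exists.* The measure $R=(ag)^pP_0$ is a probability distribution different from $P_0$. Put $\kappa=\mathbb E_R\log(ag)$. Then $\kappa>0$, since $p\kappa$ is the relative entropy of $R$ with respect to $P_0$.

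Take $m=\lceil\kappa^{-1}\log k\rceil$, and a type $\mathcal E$ whose counts are within 1 of $mR(x,y)$. On this type, $a^mg^{\otimes m}=k^{1+o(1)}$. Stirling's formula gives $R^{\otimes m}(\mathcal E)=k^{-o(1)}$. Writing $P=gP_0$, we deduce that

$$q=k^{-p+o(1)},\qquad a^mP^{\otimes m}(\mathcal E)=k^{1-p+o(1)}.$$

Let $K$ be the number of uncut intervals $[i,i+m]$. Its mean is $(k-m)a^m\ge k^{2-p-o(1)}$, and its variance is at most $2m$ times its mean. With probability tending to 1, therefore,

$$\Xi\ge K\,P^{\otimes m}(\mathcal E)\ge k^{2-p-o(1)}.$$

By (17), the criterion (16) is at least $k^{2-p-o(1)}$ for this type, and hence for the selected type. For the selected type, (17) now gives

$$|S_j-\theta_j\Xi|\le S_1\,k^{-(2-p)/2+o(1)}.$$

So $S_j/S_1$ has the required accuracy. For every fixed $\eta>0$, the probability of success therefore tends to 1 when $l_0\to0$ and $k\ge l_0^{-2/(2-p)-\eta}$. $\square$

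### 4.3. Imposing a molecular clock

Martyn and Steel (2012) observed that a clock removes the cost of a distant outgroup. Here the saving can be infinite. Suppose that a clock holds in the random breakage model, and that the added taxon is known to be the outgroup. Its attachment point is then equidistant from leaves $1,2,3$. Under $T_3$, say, we have $\theta_{12}=e^{2\omega_1l_0}\theta_{13}=e^{2\omega_1l_0}\theta_{23}$. So $O(l_0^{-2})$ ingroup sites suffice for every $L$. This does not conflict with Theorem 4.1, because at most one of its three trees satisfies this assumption.

## 5. Further extensions and concluding comments

### 5.1. Rates across sites

For aligned data, slowly evolving sites can make the dependence on $L$ polynomial (Martyn and Steel, 2012). In the random breakage model, i.i.d. rate variation cannot remove the obstruction.

Give each site an independent substitution rate, drawn from a distribution with finite positive mean. The proof of (10) used only that sites are i.i.d., that the marginals agree, that $g$ is positive and nonconstant, and that $|g_j-g|\le Cl_0$. All of these remain true. Moreover,

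$$\|g\|_2^2=\sum_{x,y}\mathbb P(X=x\mid Y=y)\,\mathbb P(Y=y\mid X=x)\le|G|.$$

So if $e^{2\beta L}>|G|$, then $k^*(l_0)=\infty$ for small $l_0$, under every such rate distribution.

### 5.2. Adding more taxa

In the random breakage model, adding ingroup taxa cannot decrease $\|g\|_s$, by Jensen's inequality. When $p<2$, any addition that changes $g$ strictly lowers the exponent in Theorem 4.1. By (9), however, ingroup taxa cannot move $L_c$ beyond $L_*$.

Taxa that subdivide the long edge can do more. The *chord depth* $\Delta$ of a tree is the maximum, over its edges, of the length of the shortest leaf-to-leaf path through the edge. Daskalakis, Mossel and Roch (2011b, Theorem 1 and Corollary 1) recover all edges longer than $4\delta$ from estimated distances, under two conditions. Each estimate must have error less than $\delta$ whenever the estimate or the true distance is below $B+\delta$, and $B$ must exceed $2\Delta+5\delta$.

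By (3), we can take $B=L_*-2\delta$ and let $\delta\to0$ slowly. Hence every fixed binary tree with $\Delta<L_*/2$ can be estimated consistently in the DCJ model, whatever its diameter. Attaching short pendant edges at close intervals along the tree can thus turn an impossible problem into a solvable one.

### 5.3. Remaining questions

Theorem 3.1 does not settle every fixed tree. For example, it leaves open a quartet whose four pendant edges have a common length between $L_*/2$ and $L_*$. We have also determined the exponent only for random breakage with an aligned ingroup, and it would be interesting to find it for DCJ.

Finally, both models place breakpoints uniformly and treat sites as independent. Real genomes contain regions that resist both substitution and breakage. Our results suggest that, without some such structure, longer genomes would not be enough to resolve very deep divergences.
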